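# Topological Limits on the Spatial Dimension of Neural Spacetimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural spacetimes (NSTs) represent a weighted directed acyclic graph (DAG) by a learnable quasi-metric in space and a learnable partial order in time. Their universal embedding theorem uses $O(\log K)$ spatial dimensions and has distortion $O(\log^5K)$, where $K$ is the doubling constant. We determine, to leading order, how far this dimension can be reduced. For every fixed $\varepsilon>0$, distortion $1+\varepsilon$ is attainable in $(1+o(1))\log_2\log_2K$ dimensions. Essentially the same number is needed for *any* distortion bound that depends only on $K$. For arbitrary weighted DAGs with $k$ nodes, $(1+o(1))\log_2\log_2\log_2k$ dimensions are necessary and sufficient for distortion $\log_2k$. In every fixed dimension, the worst-case distortion is at least a positive power of $k$. The lower bounds are topological and hold for networks of any depth. The upper bounds are existence results within the original architecture, and they do not control the constant in the relaxed triangle inequality away from the data.

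## 1 Introduction

A learnable geometry can adapt to a graph in ways that a fixed geometry cannot. Sáez de Ocáriz Borde et al. (2025) use this freedom to embed weighted DAGs into neural spacetimes. Their Theorem 1 gives distortion $O(\log^5K)$ in $O(\log K)$ spatial dimensions. Its proof uses the distance network only to raise a Euclidean distance to a power, so the dimension is inherited from the Euclidean embedding of Naor and Neiman (2012).

**The Spatial Dimension Problem.** In a normed space, order $\log K$ dimensions are unavoidable at bounded distortion, by a volume argument. This argument says nothing about a neural quasi-metric, which is fitted to each graph separately and obeys no uniform volume bound. Invariance of domain does not apply either, since an encoder on a finite set can be arbitrarily discontinuous. It is therefore not evident that even a constant number of dimensions fails for all doubling metrics.

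**The Obstruction.** One constraint survives training. The weights are nonnegative and the activations are increasing. Hence a point in the axis-parallel box spanned by $u$ and $v$ is no farther from $u$ than $v$ is. We show that this constraint alone limits the topological dimension that $D$ coordinates can carry. The limit is $2^D$, up to factors polynomial in $D$.

**Our contributions** are:

**(1)** Finite subsets of $[0,1]^p$ embed with uniformly bounded distortion in $D$ spatial dimensions only if $p\le D^22^{D+2}$ (Theorem 3). With a matching construction, this gives the optimal dimension for doubling metrics to leading order (Theorem 1).

**(2)** Fixed dimension forces polynomial distortion (Theorem 4). With a second construction, this gives the optimal dimension for $k$ nodes to leading order at distortions $\alpha\ge\log_2 k$ (Theorem 2).

Related work is discussed in Appendix A.2.

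## 2 Preliminaries: Neural Quasi-Metrics and Local Orders

Logarithms are in base 2, and $C$ denotes absolute constants. The *doubling constant* of a finite metric space $(X,\rho)$ is the least $K$ such that every closed ball is covered by $K$ closed balls of half the radius.

### 2.1 Spatial Structure

For $s,l>0$, let $\sigma_{s,l}(t)$ equal $\operatorname{sgn}(t)|t|^s$ if $|t|<1$ and $\operatorname{sgn}(t)|t|^l$ otherwise. It acts on vectors coordinatewise. The following definition is due to Sáez de Ocáriz Borde et al. (2025).

**Definition 1 (Neural Quasi-Metric).** A neural quasi-metric on $\mathbb R^D$ is a map
$$\mathcal D(x,y)=F\big(|\sigma_{s_0,l_0}(x)-\sigma_{s_0,l_0}(y)|\big),\qquad F=\mathsf W_J\sigma_{s_J,l_J}\circ\dots\circ\mathsf W_1\sigma_{s_1,l_1}.$$
Here $\mathsf W_1,\dots,\mathsf W_{J-1}$ are $D\times D$ matrices with nonnegative entries and positive diagonal, and $\mathsf W_J$ is a positive row vector.

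**Definition 2 (Embedding).** An *$\alpha$-embedding* of a finite metric space $(X,\rho)$ in dimension $D$ consists of a map $\varphi:X\to\mathbb R^D$ and a neural quasi-metric $\mathcal D$ such that
$$\rho(u,v)\le\mathcal D(\varphi(u),\varphi(v))\le\alpha\rho(u,v)\qquad(u,v\in X).$$

### 2.2 Causal Structure

An NST stores the partial order in separate time coordinates, which $\mathcal D$ ignores. A poset of width $W$ embeds in $\mathbb R^W$ with the product order (Dilworth, 1950), and a ReLU encoder can take any prescribed values on finitely many distinct feature vectors. So every $\alpha$-embedding extends to a spacetime embedding with $W$ time dimensions, and we need only study the metric.

Our hard instances are the grids
$$G_n=\{0,1/n,\dots,1\}^p\subset Q=[0,1]^p$$
with the $\ell_\infty$ metric. They come from weighted DAGs: join points at distance $1/n$ by an edge of that weight, orient the edges lexicographically, and take undirected shortest-path distances.

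### 2.3 Local Orders

**Definition 3 (Local Orders).** A family of linear orders on $(X,\rho)$ is *$\alpha$-local* if $\rho(u,x)\le\alpha\rho(u,v)$ whenever $x$ lies between $u$ and $v$ in every order of the family.

**Proposition 1 (Embeddings Induce Local Orders).** *If $X$ has an $\alpha$-embedding in dimension $D$, then it has an $\alpha$-local family of $D$ orders.*

*Proof.* Sort $X$ by each coordinate of $\varphi$, breaking ties arbitrarily. If $x$ is between $u$ and $v$ in every order, then $\varphi(x)$ lies in the box spanned by $\varphi(u)$ and $\varphi(v)$. Since $\sigma_{s_0,l_0}$ and $F$ are nondecreasing in each coordinate,
$$\rho(u,x)\le\mathcal D(\varphi(u),\varphi(x))\le\mathcal D(\varphi(u),\varphi(v))\le\alpha\rho(u,v).\qquad\square$$

Our lower bounds use nothing else about the network. They remain valid for arbitrary hidden widths, biases and increasing activations.

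## 3 Embedding Guarantees and Their Limits

### 3.1 Optimal Spatial Dimension

Let $D_{\rm dbl}(K,\alpha)$ be the least dimension in which every finite metric space of doubling constant at most $K$ has an $\alpha$-embedding.

**Theorem 1 (Doubling Metrics).** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ such that, for all $K\ge16$ and all $\alpha\in[1+\varepsilon,\infty)$,*
$$\log\log K-2\log\log\log K-C\ \le\ D_{\rm dbl}(K,\alpha)\ \le\ \log\log K+\tfrac32\log\log\log K+C_\varepsilon.$$
See Appendix B.5 for the proof.

The lower bound does not depend on $\alpha$. Relaxing the distortion from $1.01$ to $\log^5K$, or to any other function of $K$, saves only a lower-order number of dimensions.

Below this threshold, the distortion must depend on the number of nodes. Let $D(k,\alpha)$ be the least dimension in which every metric space with at most $k$ points has an $\alpha$-embedding.

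**Theorem 2 (General Metrics).** *Let $\alpha\ge2$, and suppose that $L=\log k/\log\alpha$ exceeds a sufficiently large absolute constant. Then*
$$D(k,\alpha)\ge\log\log L-2\log\log\log L-C.$$
*If also $\alpha\ge\log k$, then*
$$D(k,\alpha)\le\log\log L+\tfrac12\log\log\log L+C.$$
See Appendix B.5 for the proof.

In particular, $D(k,\alpha)=(1+o(1))\log\log\log k$ throughout the range $\log k\le\alpha\le2^{(\log k)^{0.99}}$.

**Remark 1 (Size of the Construction).** In both upper bounds, the spatial coordinates of a $k$-point space are integers in $\{0,\dots,k\}$. The square weight matrices are invertible, and $\mathcal D$ has $O(k^2D^2)$ nonzero parameters.

### 3.2 Topological Obstructions

The lower bounds above follow from two statements about cubes.

**Theorem 3 (Threshold for Cubes).** *If, for some finite $\alpha$, every finite subset of $([0,1]^p,\ell_\infty)$ has an $\alpha$-embedding in dimension $D$, then*
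$$p\le D^2\,2^{D+2}.$$
*Conversely, for $p\ge2$ and $\varepsilon\in(0,1]$, every finite subset of $\ell_\infty^p$ has a $(1+\varepsilon)$-embedding in dimension at most $\log p+\frac12\log\log p+C_\varepsilon$.*

See Appendices B.2 and B.5 for the proof. For example, the construction embeds every finite subset of $\ell_\infty^{1000}$ in 20 dimensions with distortion $1.001$.

Theorem 3 gives no rate at which the distortion diverges. Cubes of larger dimension do give one.

**Theorem 4 (Polynomial Distortion in Fixed Dimension).** *For all $D\ge1$ and $\alpha\ge2$, some grid with at most $\alpha^{2^{CD^22^D}}$ points has no $\alpha$-embedding in dimension $D$.*

See Appendix B.3 for the proof. Thus, for fixed $D$ and large $k$, the worst-case distortion is at least $k^\gamma$, where $\gamma=2^{-CD^22^D}$.

## 4 Conclusion

The spatial dimension in the NST embedding theorem can be reduced exponentially while its distortion is lowered to $1+\varepsilon$. No further leading-order reduction is possible with distortion bounded in terms of $K$. Deeper or wider networks do not help as long as the distance is monotone in the coordinate differences.

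**Limitations.** Our bounds differ in their second-order terms. They concern all pairwise distances, as the original guarantee does, and not training on edge weights alone. The constructions use extreme weights and exponents, including exponents below one. Definition 1 permits these exponents, but the original experiments exclude them. We make no claim about trainability, or about the relaxed triangle constant of $\mathcal D$ outside the embedded set.

## A Additional Background

### A.1 Results Used in the Proofs

Throughout, put $m=2^{2^{D-1}}+1$.

**Monotone Triples.** Given at most $D$ linear orders on $m$ objects, there are three distinct objects such that the second is between the other two in every order. To see this, sort by one order and apply the theorem of Erdős and Szekeres (1935) once for each remaining order.

**Piercing** (Alon, 1998, Theorem 1). Consider a finite family of sets, each a union of at most $D$ closed intervals of the line. If no $m$ members are pairwise disjoint, then some set of at most $2D^2m$ points meets every member.

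**Covering Dimension** (Engelking, 1978, Chapter 1). The *multiplicity* of a family of sets is the largest number of members with a common point. Its *mesh* is the largest diameter of a member. All spaces below are separable and metric.

- A compact space has $\dim\le h$ exactly when it has finite open covers of arbitrarily small mesh and multiplicity at most $h+1$. A subset of dimension at most $h$ in a compact space has such covers by sets open in the ambient space.
- Dimension is monotone under inclusion, and $\dim(Z\times[0,1]^n)\le\dim Z+n$.
- *Sum theorem.* A countable union of compact sets of dimension at most $h$ has dimension at most $h$.
- *Hurewicz's theorem.* If $Z$ is compact and a continuous map $Z\to[0,1]$ has fibres of dimension at most $h$, then $\dim Z\le h+1$.
- *Lebesgue's theorem.* A finite open cover of $[0,1]^p$ of $\ell_\infty$-mesh less than 1 has multiplicity at least $p+1$, and $\dim[0,1]^p=p$.

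**Snowflake Embeddings** (Naor and Neiman, 2012, Theorem 1.2 and equation (2)). If $(X,\rho)$ has doubling constant at most $K\ge2$, then $(X,\rho^{3/4})$ embeds in Euclidean space of dimension $O(\log K)$ with distortion $O(\log^2K)$.

**Ultrametric Subsets** (Mendel and Naor, 2007, Theorem 1.1). For $\theta\in(0,1)$, every $n$-point metric space has a subset of at least $n^{1-\theta}$ points carrying an ultrametric $\tau$ with $\rho\le\tau\le(128/\theta)\rho$.

### A.2 Related Work

Spaces with a single local order are the monotone metric spaces of Nekvinda and Zindulka (2012), which have dimension at most one. The proof of Theorem 3 treats any finite number of orders.

The closest lower bounds concern tree covers. Chen et al. (2026a, 2026b) use topology to prove polynomial distortion for a fixed number of trees. Chervonenkis and Kupavskii (2026) bound covering dimension by the number of trees. They pass to a limit, eliminate colours one at a time and apply the sum theorem. Our induction on sign vectors in Lemma 3 has the same shape. In a tree cover, however, a single tree serves each pair, whereas local orders constrain a pair only jointly. We know of no reduction from local orders to tree covers. The additional difficulty is that coordinates can become tied in the limit, which Lemmas 1 and 2 address.

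The upper bounds adapt three known ideas. Lexicographic orders indexed by a set system come from the study of scrambling orders (Spencer, 1971; Hoşten and Morris, 1999). Repeated extraction of ultrametrics is used by Mendel and Naor (2007) and Bartal et al. (2022). Fitting monotone data by orthant indicators appears in Mikulincer and Reichman (2022); here it must be done at nearly the input width and without biases.

## B Proofs

In B.1–B.3, $\rho$ is the $\ell_\infty$ metric on $Q=[0,1]^p$. By rounding up, we take $\alpha$ to be an integer.

### B.1 Coarsening Local Orders

Define
$$N_0=1,\qquad R_t=20\alpha N_t^D,\qquad r_t=1/R_t,\qquad N_{t+1}=N_t+4D^2mR_t^{3p+3}.\tag{1}$$
These numbers depend only on $\alpha,p,D,t$, and $r_t$ decreases to 0. The next lemma shows that locality survives when each order is coarsened to a bounded number of intervals.

**Lemma 1 (Slabs).** *Let a finite set $X\subset Q$ have an $\alpha$-local family of $D$ orders. For each order and each $t\ge0$, there is a partition of $X$ into at most $N_t$ intervals, called $t$-slabs, such that the $(t+1)$-slabs refine the $t$-slabs and the following holds.*

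*Let $u,x,v\in X$ satisfy $\rho(u,v)\le2r_t$. Suppose that in each order, either*

- *the $t$-slab of $x$ is strictly between those of $u$ and $v$, or*
- *$u,x,v$ lie in one $(t+1)$-slab.*

*Then $\rho(u,x)\le4\alpha r_t$.*

*Proof.* The only 0-slab is $X$. Given the $t$-slabs, we construct the $(t+1)$-slabs.

**Step 1 - Grouping Bad Triples.** Partition $Q$ into $R_t^p$ tiles of diameter at most $r_t$. Put two points of $X$ in the same *atom* if they share their tile and all $D$ of their $t$-slabs. There are at most $N_t^DR_t^p\le R_t^{p+1}$ atoms.

Call $(u,x,v)$ *bad* if $\rho(u,v)\le2r_t$ and $\rho(u,x)>4\alpha r_t$. Group the bad triples by their ordered triple of atoms, and fix a nonempty group. Let $J$ be the set of orders in which the $t$-slab of $x$ is not strictly between those of $u$ and $v$. This set depends only on the group.

Now take $u$, $x$ and $v$ to be the first, second and third entries of three possibly different triples in the group. Then
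$$\rho(u,v)\le3r_t,\qquad\rho(u,x)>(4\alpha-1)r_t\ge3\alpha r_t.$$
By locality, $x$ fails to be between $u$ and $v$ in some order, and that order must belong to $J$. In particular, $J\ne\emptyset$.

**Step 2 - Piercing.** For a triple $\tau$ in the group and $i\in J$, let $[\tau]_i$ be the smallest interval of order $i$ containing its entries. Suppose that $m$ triples had pairwise disjoint intervals in every order of $J$. By the monotone triple property, one of them would lie between two others in every order of $J$. This contradicts Step 1.

Lay the orders of $J$ side by side on the line, so that each triple defines a union of at most $D$ intervals. Apply the piercing theorem, and move the piercing points to interval endpoints. We obtain at most $2D^2m$ pairs $(i,z)\in J\times X$ such that every $\tau$ in the group has $z\in[\tau]_i$ for one of these pairs.

**Step 3 - Refining.** For every group and each of its pairs $(i,z)$, cut order $i$ immediately before and after $z$. Each order gains at most $4D^2mR_t^{3p+3}$ slabs, as (1) allows.

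Suppose that a bad triple $\tau=(u,x,v)$ satisfied the hypotheses of the lemma. For every $i\in J$, the interval $[\tau]_i$ would lie in one $(t+1)$-slab. One of these slabs is a singleton $\{z\}$. Hence $u=x$, which is impossible for a bad triple. $\square$

### B.2 The Lower Bound in Theorem 3

For $a\in Q\times[0,1]^D$, write $\pi(a)\in Q$ for its position and $a_1,\dots,a_D$ for its other coordinates. Call a compact set $\Gamma\subset Q\times[0,1]^D$ *rigid* if it satisfies:

> **(R)** Let $a,b,c\in\Gamma$ with $\pi(a)=\pi(b)$. Suppose that for each $i$, either $a_i=c_i=b_i$ or $c_i$ is strictly between $a_i$ and $b_i$. Then $\pi(c)=\pi(a)$.

We first bound the dimension of $\pi(\Gamma)$ for rigid $\Gamma$, and then obtain a rigid set as a limit of embeddings. The next lemma handles the fibres in which every two points agree in some coordinate.

**Lemma 2 (Tied Fibres).** *Let $D\ge1$, let $\Gamma\subset Q\times[0,1]^D$ be compact and nonempty, and put*
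$$Y=\pi(\Gamma),\qquad Z_i=\{(\pi(a),a_i):a\in\Gamma\}.$$
*Let $Y_1$ be the set of $y\in Y$ above which $\Gamma$ has two points differing in all $D$ coordinates. If $Y_1,Z_1,\dots,Z_D$ have dimension at most $h$, then $\dim Y\le h+2D^2$.*

*Proof.* **Step 1 - A Low-Dimensional Set.** Let $\mathcal C=[0,1]^{D\times2D}$, and give $Y\times\mathcal C$ the maximum metric. Define
$$E_0=\{(y,w)\in Y\times\mathcal C:(y,w_{ij})\in Z_i\text{ for some }i,j\},\qquad E=E_0\cup(Y_1\times\mathcal C).$$
The set $E_0$ is a finite union of copies of the compact sets $Z_i\times[0,1]^{2D^2-1}$. The set $Y_1$ is a countable union of compact sets, obtained by requiring all $D$ differences to be at least $1/n$. The sum theorem gives $\dim E\le h+2D^2$.

Fix $\varepsilon>0$. Cover $E$ by a finite family $\mathcal U$ of open subsets of $Y\times\mathcal C$, with mesh less than $\varepsilon$ and multiplicity at most $h+2D^2+1$. Let $U$ be its union. It suffices to find a continuous $g:Y\to\mathcal C$ whose graph lies in $U$. Pulling $\mathcal U$ back along $y\mapsto(y,g(y))$ then gives an open cover of $Y$ with the same bounds on mesh and multiplicity.

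**Step 2 - Choosing Scales.** The set $Y'=\{y\in Y:\{y\}\times\mathcal C\not\subset U\}$ is compact and disjoint from $Y_1$. Choose $\delta>0$ such that $U$ contains the closed $\delta$-neighbourhood of $E_0$.

There is $r\in(0,\delta)$ such that, for all $y\in Y'$ and $a,b\in\Gamma$,
$$\rho(\pi(a),y)<r\ \text{ and }\ \rho(\pi(b),y)<r\quad\Longrightarrow\quad|a_i-b_i|\le\delta\text{ for some }i.\tag{2}$$
Otherwise, letting $r\to0$ and taking a convergent subsequence would produce a point of $Y'\cap Y_1$.

**Step 3 - Quantiles.** Choose a finite $A\subset\Gamma$ such that every $y\in Y$ is at distance less than $r$ from $\pi(A)$. Let $\mu_y$ be the probability measure on $A$ with weights proportional to $\max\{0,r-\rho(y,\pi(a))\}$.

Let $g_{ij}(y)$ be the average, over $[\frac{j-1}{2D},\frac j{2D}]$, of the quantile function of the $i$th coordinate under $\mu_y$. This quantile function is a step function whose breakpoints are partial sums of the weights. Hence $g$ is continuous.

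If $y\notin Y'$, then $(y,g(y))\in U$ by definition. If $y\in Y'$, pick $a$ in the support of $\mu_y$. By (2), some $i$ satisfies
$$\mu_y\{b:|b_i-a_i|\le\delta\}\ge1/D.$$
The $i$th quantile function is therefore within $\delta$ of $a_i$ on an interval of length at least $1/D$. Up to endpoints, this interval contains one of the $2D$ averaging intervals. Thus $|g_{ij}(y)-a_i|\le\delta$ for some $j$.

Replacing $y$ by $\pi(a)$ and the entry $g_{ij}(y)$ by $a_i$ moves $(y,g(y))$ by at most $\delta$, to a point of $E_0$. So $(y,g(y))\in U$. $\square$

**Lemma 3 (Dimension of Rigid Sets).** *If $\Gamma\subset Q\times[0,1]^D$ is rigid, then $\dim\pi(\Gamma)\le q_D:=D^22^{D+2}$.*

*Proof.* We induct on $D$, and may assume $\Gamma\neq\emptyset$. If $D=0$, taking $b=a$ in (R) shows that $\pi(\Gamma)$ is a point.

Let $D\ge1$. Each section $\{a\in\Gamma:a_i=\gamma\}$ is rigid after coordinate $i$ is deleted. So the fibres of the projection $Z_i\to[0,1]$ have dimension at most $q_{D-1}$. Hurewicz's theorem gives
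$$\dim Z_i\le q_{D-1}+1.\tag{3}$$

Consider the $2^{D-1}$ sign vectors $s\in\{\pm1\}^D$ with $s_1=1$. Write $a<_sb$ if $s_i(b_i-a_i)>0$ for all $i$, and define $\le_s$ by the weak inequalities. Call $s$ *active* in $\Gamma$ if there are $a<_sb$ in $\Gamma$ with $\pi(a)\ne\pi(b)$. We show by a second induction that every rigid $\Gamma$ with at most $j$ active vectors satisfies
$$\dim\pi(\Gamma)\le q_{D-1}+1+2D^2(j+1).\tag{4}$$

For a sign vector $s$ and points $z<_sz'$ of $\mathbb Q^D$, put
$$\Gamma_{s,z,z'}=\{a\in\Gamma:\ a\le_sz,\text{ and some }b\in\Gamma\text{ has }\pi(b)=\pi(a)\text{ and }z'\le_sb\}.$$
Call such a point $b$ a *partner* of $a$. These countably many sets are compact and rigid, and the union of their projections is $Y_1$. There are two cases for a nonempty set of this form.

- *The vector $s$ is inactive in $\Gamma$.* Fix one partner $b$. Every $a\in\Gamma_{s,z,z'}$ satisfies $a<_sb$, so $\pi(a)=\pi(b)$. The projection is a single point.
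- *The vector $s$ is active in $\Gamma$.* Let $a<_sc$ belong to $\Gamma_{s,z,z'}$, and let $b$ be a partner of $a$. Then $a<_sc<_sb$, so (R) gives $\pi(c)=\pi(a)$. Thus $s$ is inactive in $\Gamma_{s,z,z'}$, which has at most $j-1$ active vectors.

Only the first case occurs when $j=0$. The induction hypothesis and the sum theorem therefore give $\dim Y_1\le q_{D-1}+1+2D^2j$. Together with (3), Lemma 2 proves (4).

Finally, take $j=2^{D-1}$. Since $q_{D-1}+1\le D^22^{D+1}$ and $2D^2(2^{D-1}+1)\le D^22^{D+1}$, the right side of (4) is at most $q_D$. $\square$

*Proof of the lower bound in Theorem 3.* By Proposition 1, every grid $G_n$ has an $\alpha$-local family of $D$ orders. Apply Lemma 1 to each grid.

**Step 1 - Passing to a Limit.** Give $\Omega=\prod_{t\ge1}\{1,\dots,N_t\}$ the product topology and the lexicographic order. The usual Cantor set construction identifies it with a closed subset of $[0,1]$, preserving both structures.

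Number the $t$-slabs of each order increasingly. For $x\in G_n$, let $\omega_i(x)\in\Omega$ list the numbers of its slabs in order $i$. Because slabs are nested intervals, the length-$t$ prefixes of these sequences compare exactly as the $t$-slabs do. Put
$$\Gamma_n=\{(x,\omega_1(x),\dots,\omega_D(x)):x\in G_n\}.$$
Pass to a subsequence converging in the Hausdorff metric to a compact set $\Gamma\subset Q\times\Omega^D$. Then $\pi(\Gamma)=Q$.

**Step 2 - Rigidity.** Let $a,c,b$ satisfy the hypotheses of (R). Choose $u_n,x_n,v_n\in G_n$ whose points in $\Gamma_n$ converge to $a,c,b$ respectively. Fix $t$ so large that every strict inequality among $a_i,c_i,b_i$ is visible in the prefixes of length $t$.

For large $n$, the approximating sequences agree with their limits in the first $t+1$ entries, and $\rho(u_n,v_n)\le2r_t$. Lemma 1 gives $\rho(u_n,x_n)\le4\alpha r_t$. Letting $n\to\infty$ and then $t\to\infty$ yields $\pi(a)=\pi(c)$.

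So $\Gamma$ is rigid, and Lemma 3 gives $p=\dim Q\le D^22^{D+2}$. $\square$

### B.3 Proof of Theorem 4

Put $q=D^2m$ and $p=q^D$, and let $X=G_{R_D}$, with $R_D$ as in (1). Suppose that $X$ has an $\alpha$-local family of $D$ orders, and take the slabs of Lemma 1. For $A\subset X$, write $B_t(A)=\{y\in Q:\rho(y,A)<r_t\}$.

**Claim.** *Let $0\le t\le D$ and let $I$ be a set of $t$ orders. Suppose that $A\subset X$ lies in a single $(t+1)$-slab of each order outside $I$. Then $B_t(A)$ is covered by a finite family of open subsets of $Q$ with mesh less than 1 and multiplicity at most $q^t$.*

We induct on $t$. For $t=0$, Lemma 1 with $v=u$ gives $\operatorname{diam}A\le4\alpha r_0=1/5$. The single set $B_0(A)$ then suffices. Now let $t\ge1$.

**Step 1 - Small Cells.** The $t$-slabs of the orders in $I$ divide $A$ into at most $N_t^D$ cells. Call a cell *small* if its diameter is at most $8\alpha r_t$. Let $A_0$ be the union of the small cells, and let $A_1=A\setminus A_0$.

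The set $B_t(A_0)$ is a union of at most $N_t^D$ open sets of diameter at most $10\alpha r_t$. Merge those that intersect until the resulting sets are disjoint. This gives an open cover of $B_t(A_0)$ with multiplicity at most one and mesh at most $10\alpha r_tN_t^D=1/2$.

**Step 2 - Few Slabs Cover Each Ball.** For $y\in B_t(A_1)$, let $A_y=\{x\in A_1:\rho(x,y)<r_t\}$. Choose a maximal subset of $A_y$ whose points lie in pairwise different $t$-slabs in every order of $I$.

Suppose that this subset has at least $m$ points. Then it contains $u,x,v$ such that the $t$-slab of $x$ is strictly between the other two in every order of $I$. Lemma 1 applies to $(u,x',v)$ for every $x'$ in the cell of $x$. That cell is thus within $4\alpha r_t$ of $u$, so it is small, contradicting $x\in A_1$.

By maximality, $A_y$ is therefore covered by at most $D(m-1)$ $t$-slabs of orders in $I$.

**Step 3 - Heavy Slabs.** Give each $x\in A_1$ the weight $\max\{0,r_t-\rho(x,y)\}$. For $i\in I$ and a $t$-slab $S$ of order $i$, let $H_{i,S}$ be the set of $y\in B_t(A_1)$ for which $S$ carries more than a $1/(Dm)$ fraction of the total weight.

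These sets are open. By Step 2 they cover $B_t(A_1)$. A point belongs to at most $Dm-1$ of them for each $i$, so their multiplicity is at most $q-1$. Moreover,
$$H_{i,S}\subset B_t(A\cap S)\subset B_{t-1}(A\cap S).$$
The induction hypothesis applies to $I\setminus\{i\}$ and $A\cap S$. Intersect the cover it provides with $H_{i,S}$, take the union of these families over all $(i,S)$, and add the sets from Step 1. The result covers $B_t(A)$ with multiplicity at most $(q-1)q^{t-1}+1\le q^t$. This proves the claim.

**Step 4 - Conclusion.** Take $t=D$ and $A=X$. Since $B_D(X)=Q$, the claim gives an open cover of $Q$ with mesh less than 1 and multiplicity at most $p$. This contradicts Lebesgue's theorem. By Proposition 1, $X$ has no $\alpha$-embedding in dimension $D$.

It remains to bound $|X|$. Since $p\ge q\ge3$ and $R_t\ge20$, equation (1) gives
$$N_{t+1}\le(4q+1)R_t^{3p+3}\le R_t^{5p},\qquad R_{t+1}\le R_t^{6pD}.$$
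Hence $|X|\le R_D^{2p}\le(20\alpha)^{2p(6pD)^D}$. As $\log p=O(D2^D)$, the exponent is $2^{O(D^22^D)}$. For $\alpha\ge2$, the factor 20 and the rounding of $\alpha$ only change the absolute constant. $\square$

### B.4 From Labelled Trees to Neural Quasi-Metrics

Vectors are compared coordinatewise.

**Lemma 4 (Narrow Approximation).** *Let $z_1,\dots,z_M\in(0,\infty)^n$ and $y_1,\dots,y_M>0$ satisfy $z_e\le z_f\Rightarrow y_e\le y_f$. For every $\delta>0$, there is a network $F$ as in Definition 1, of width $n+2$, such that $|F(z_e,0,0)-y_e|<\delta$ for all $e$. Its square matrices are invertible, and it has $O(Mn^2)$ nonzero parameters.*

*Proof.* Rescale so that all $z_e$ lie in $(0,1)^n$, and sort so that $y_1\le\dots\le y_M$. Write the state of the network as $(\xi,g,a)\in[0,\infty)^{n+2}$, where $\xi$ holds the input and initially $g=a=0$.

**Step 1 - An Ideal Program.** For $e=1,\dots,M$ in turn, choose thresholds $\theta_i\in(0,z_{e,i})$ that exceed all data values $z_{f,i}<z_{e,i}$. Then perform
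$$g\leftarrow\mathbf 1[\xi_1/\theta_1>1],\qquad g\leftarrow\mathbf 1\Big[\frac{g+\xi_i}{1+\theta_i}>1\Big]\quad(i=2,\dots,n),$$
$$a\leftarrow y_e\min\{a/y_e+g,\,1\}.$$
On a data input, no threshold test meets equality, and the first line computes $g=\mathbf 1[\xi\ge z_e]$. The second line leaves $a$ unchanged if $g=0$ and sets it to $y_e$ if $g=1$. On input $z_f$, the final value of $a$ is therefore $\max\{y_e:z_e\le z_f\}=y_f$.

**Step 2 - Implementation.** The program uses three operations, each acting on one register. We realize each as a limit of admissible layers as $\eta\to0$. Recall that $\sigma_{1,1}$ is the identity.

- To overwrite a register with a nonnegative linear combination, use the corresponding matrix with $\eta$ added to that register's diagonal entry. This matrix differs from the identity in one row, so it is invertible.
- To compute $\min\{t,1\}$, use $\sigma_{1,\eta}(t)$.
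- To compute $\mathbf 1[t>1]$, use $\sigma_{1,\eta^2}(\eta\,\sigma_{1,1/\eta}(t))$. For $t<1$ this equals $\eta t$. On a compact subset of $(1,\infty)$ it equals $\eta^{\eta^2}t^\eta$ for small $\eta$, which tends uniformly to 1.

For the last two operations, first scale the other coordinates into $[0,1/2]$ by a diagonal matrix, and scale them back afterwards. They are unaffected, because $\sigma_{1,l}$ is the identity on $[0,1]$.

Near each of the finitely many states reached by the ideal program, the next operation is continuous and its implementation converges uniformly. The composition therefore converges on every data input. Use the readout $(\eta,\dots,\eta,1)$ and take $\eta$ small. There are $O(Mn)$ layers, each with $O(n)$ nonzero parameters. $\square$

Now let the points of $X$ be the leaves of a rooted binary tree, with children designated left or right. Give each internal node one of $\Lambda\ge2$ labels, and write $x\wedge u$ for the lowest common ancestor of $x$ and $u$.

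For distinct $x,u,v$, say that $x$ is *trapped* by $u,v$ if $x\wedge u$ and $x\wedge v$ have the same label, and $x$ is in the left subtree of one and the right subtree of the other. These two nodes are then distinct.

**Lemma 5 (Implementation of Labelled Trees).** *Let $\beta>0$. Suppose that*
$$\min\{\rho(x,u),\rho(x,v)\}<\beta\rho(u,v)$$
*whenever $x$ is trapped by $u,v$. If $\binom{2h}h\ge2\Lambda$, then $X$ has a $(1+2\beta)$-embedding in dimension $2h+2$. The least such $h$ satisfies*
$$2h+2\le\log\Lambda+\tfrac12\log\log\Lambda+C.$$

*Proof.* Let $k=|X|\ge2$. The last assertion follows from $\binom{2h}h\ge4^h/(2\sqrt h)$.

**Step 1 - Orders.** Choose distinct $h$-element sets $P_1,\dots,P_\Lambda\subset\{1,\dots,2h\}$, all containing 1. Define $2h$ orders on the leaves. In order $i$, at a node labelled $j$, put the right subtree above the left one if $i\in P_j$, and below it otherwise.

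If $x\wedge u$ has label $j$, the set of orders placing $x$ above $u$ is $P_j$ or its complement, according to the side of $x$. Two $h$-element subsets of $\{1,\dots,2h\}$ intersect unless they are complementary. So if $x\notin\{u,v\}$ is not trapped by $u,v$, some order places $x$ above both.

**Step 2 - Coordinates.** Let $\varphi_i(x)\in\{1,\dots,k\}$ be the rank of $x$ in order $i$, and let the last two coordinates be zero. Take $s_0=l_0=k$. For a pair $e=\{x,y\}$, the input to $F$ is $(z_e,0,0)$, where
$$z_{e,i}=|\varphi_i(x)^k-\varphi_i(y)^k|.$$
For $2\le j\le k$ we have $j^k>2(j-1)^k$. Hence, if $j$ is the larger of the two ranks, then $(j-1)^k<z_{e,i}<j^k$.

Suppose that $z_e\le z_f$, where $f=\{u,v\}$. Then no order places a point of $e$ above both $u$ and $v$. Every point of $e\setminus f$ is thus trapped by $u,v$. Writing $\rho(e)$ for the distance between the points of $e$, the triangle inequality gives $\rho(e)<(1+2\beta)\rho(f)$.

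**Step 3 - Distances.** The values $y_f=\max\{\rho(e):z_e\le z_f\}$ are monotone in $z_f$ and satisfy
$$\rho(f)\le y_f<(1+2\beta)\rho(f).$$
Multiply them by a factor slightly greater than one, so that both inequalities are strict. Lemma 4 with sufficiently small $\delta$ completes the proof, and also gives Remark 1. $\square$

### B.5 Embedding Results

**Lemma 6 (Dyadic Labels).** *Let $\theta,\varepsilon\in(0,1]$, and suppose that $(X,\rho^\theta)$ embeds in $\ell_\infty^p$ with distortion $A\ge1$. Put $b=\lceil\log(2A/\varepsilon)\rceil$. Then the hypothesis of Lemma 5 holds for some labelled tree, with $\beta=\varepsilon/2$ and $\Lambda=p(b+4)+1$.*

*Proof.* Let $\psi$ be the embedding, translated and scaled into $[0,1)^p$. Bisect this cube in directions $1,\dots,p$ cyclically until all points are separated, and discard empty boxes. A node in round $\ell\ge0$ is a box of diameter at most $2^{-\ell}$. It is cut at an odd multiple of $2^{-\ell-1}$.

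**Step 1 - Labelling.** Fix a node in round $\ell$. Call a proper ancestor *near* if its cutting hyperplane is within distance $2^{b-\ell}$ of the node's box.

In a fixed direction, the near cuts lie in an interval of length at most $(2^{b+1}+1)2^{-\ell}<2^{b+2-\ell}$. Ancestors in rounds at most $\ell-b-3$ cut this direction at distinct multiples of $2^{b+2-\ell}$, so at most one of them is near. The later rounds contribute at most $b+3$ ancestors in this direction.

Each node thus has at most $p(b+4)$ near ancestors. Working down from the root, give it a label different from all of theirs.

**Step 2 - Trapped Points.** Let $x$ be trapped by $u,v$. By symmetry, assume that $x\wedge v$ is a proper ancestor of $x\wedge u$, and let $\ell$ be the round of $x\wedge u$. The two labels agree, so this ancestor is not near.

Its hyperplane separates $\psi(v)$ from the box $x\wedge u$, which contains $\psi(x)$ and $\psi(u)$. Therefore
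$$\|\psi(u)-\psi(v)\|_\infty>2^{b-\ell}\ge2^b\|\psi(x)-\psi(u)\|_\infty.$$
It follows that $\rho(x,u)<(A2^{-b})^{1/\theta}\rho(u,v)\le(\varepsilon/2)\rho(u,v)$. $\square$

*Proof of the upper bound in Theorem 3.* Apply Lemma 6 with $A=\theta=1$, and then Lemma 5. For $p=1000$ and $\varepsilon=0.001$, we have $b=11$ and $\Lambda=15001$, so $h=9$ suffices. $\square$

*Proof of Theorem 1.* For the upper bound, use the Naor–Neiman embedding and pass from $\ell_2$ to $\ell_\infty$. Lemma 6 applies with $\theta=3/4$, $p=O(\log K)$ and $A=O(\log^{5/2}K)$. It gives $\Lambda=O_\varepsilon(\log K\cdot\log\log K)$, and Lemma 5 gives the stated dimension.

For the lower bound, take $p=\lfloor\frac12\log K\rfloor$. Every finite subset of $\ell_\infty^p$ has doubling constant at most $4^p\le K$, since a ball of radius $r$ splits into $4^p$ cubes of diameter $r/2$. By Theorem 3, $D=D_{\rm dbl}(K,\alpha)$ satisfies $p\le D^22^{D+2}$. Either $D\ge\log p$, or this inequality gives $D\ge\log p-2\log\log p-2$. $\square$

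*Proof of Theorem 2.* By Theorem 4, $D=D(k,\alpha)$ satisfies $\log L\le CD^22^D$. The lower bound follows as in the preceding proof.

Now suppose that $\alpha\ge\log k$. Since $\log k\ge L$, both $\alpha$ and $k$ exceed any required absolute constant.

**Step 1 - Ultrametric Classes.** Put $\theta=400/\alpha<1$. Repeatedly remove the subset provided by the Mendel–Naor theorem, and let $\chi$ be the number of classes obtained. Each round removes at least a $k^{-\theta}$ fraction of the remaining points.

- If $\alpha\le\log^2k$, use $k^{-\theta}\ge2^{-400}$ to obtain $\chi=O(\log k)$. Here $L\ge\log k/(2\log\log k)$, so $\chi=O(L^2)$.
- If $\alpha>\log^2k$, the surviving fraction is at most $\theta\ln k\le400/\sqrt\alpha\le\alpha^{-1/4}$. Hence $\chi\le4L+1$.

Order each class so that the balls of its ultrametric $\tau$ are intervals. If $x$ lies between distinct $u,v$ in that order, then
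$$\rho(u,x)\le\tau(u,x)\le\tau(u,v)\le\frac{128}\theta\rho(u,v)<\frac\alpha3\rho(u,v).\tag{5}$$

**Step 2 - Labelling.** For each class, take a binary tree whose leaves appear from left to right in this order. Attach these trees at the leaves of a top tree of depth $\lceil\log\chi\rceil$. Label the internal nodes of the top tree by their depth, and give all other internal nodes one additional label.

Two distinct ancestors of $x$ can share a label only if both lie in the tree of its class. So if $x$ is trapped by $u,v$, the three points belong to one class and $x$ lies between $u$ and $v$. By (5), Lemma 5 applies with $\beta=\alpha/3$ and $\Lambda=O(\log L)$. Since $1+2\alpha/3\le\alpha$, this proves the upper bound. $\square$
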